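# A Short Proof of the Approximation Bound for Privacy-Preserving Worker Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang et al. select workers in spatial crowdsourcing by extending every affordable triple greedily. Their main theorem gives the approximation ratio $\gamma(1-1/e)$ for a possibly non-monotone utility with $\gamma$-submodularity $\gamma\in[0.477,1)$. We give a short, self-contained proof. Among the four most expensive workers of an optimal set, we set aside the one whose removal loses the least utility and start from the other three. One induction then finishes the analysis, with no marginal-gain ordering of the optimum and no case distinction on how the greedy run ends. The argument yields the larger ratio $1-e^{-\gamma}$ for every $\gamma\in(0,1]$. Worker charges are assumed positive. The original analysis needs this tacitly, and we show that the theorem fails for negative charges.

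**Index Terms**—Spatial crowdsourcing, worker selection, knapsack constraint, non-submodular maximization, greedy algorithm.

## 1 Introduction

A spatial crowdsourcing platform hires mobile workers to perform tasks at given locations. In the framework of Wang et al. [1], both the requester and the workers obfuscate their data, so the platform must spend its budget on the basis of estimates. The estimated utility need not be monotone or submodular. Nevertheless, Theorem 6 of [1] states that their Worker Selection (WS) algorithm obtains a fraction $\gamma(1-1/e)$ of the optimum, provided that a parameter $\gamma$ measuring closeness to submodularity lies in $[0.477,1)$.

A proof of such a bound faces two challenges. The first is that *an optimal worker may become unaffordable* during the greedy run, after which the greedy choice cannot be compared with that worker. The second is that *the starting set, or seed, must pay for the lost worker*. The analyses in [1], [3] and [5, Section 3] choose a valuable seed, follow the run to find out which worker is lost, if any, and then relate that worker to the seed.

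We meet both challenges with one choice, made before the run begins. *Among the four most expensive optimal workers, give up the one who is missed least, and use the other three as the seed.* The abandoned worker is expensive, so its share of the budget keeps all remaining optimal workers affordable for as long as we need them. It is missed least, so the seed pays for it.

The contributions of this paper are the following.

- We prove Theorem 6 of [1] by two short lemmas, using no outside result.
- For positive charges, the same proof gives the ratio $1-e^{-\gamma}\ge\gamma(1-1/e)$ for all $\gamma\in(0,1]$, without assuming monotonicity. It also works with seeds of size two.
- We show by examples that the theorem fails for negative charges, and that $1-e^{-\gamma}$ is the exact worst-case ratio of WS over general $\gamma$-submodular utilities.

Section 2 discusses earlier analyses. Sections 3 and 4 recall the problem and the algorithm. Section 5 contains the whole proof, Section 6 gives the examples, and Section 7 concludes.

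## 2 Related Work

**Budgeted Submodular Maximization:** Khuller et al. [2] combined enumeration of triples with greedy extension for coverage functions. Sviridenko [3] proved the ratio $1-1/e$ for all monotone submodular functions. Gupta et al. [4] adapted his argument to non-monotone submodular functions, and [1] builds on their version. Feldman et al. [5] and Kulik et al. [6] showed that pairs suffice in the monotone case. Jiang et al. [7] recently reduced the number of queries further, with a longer analysis. The results in [2]–[7] all assume submodularity.

The simplest earlier proof we know, and the closest to ours, is [5, Lemmas 4–6]. We take from it the idea of measuring greedy progress against the optimum less one element. Setting aside a most expensive element is also known [5]–[8], and the exponential decay of the remaining gap goes back to Nemhauser et al. [9]. In [1]–[7], however, the seed is chosen for its value. To our knowledge, the new ingredient here is to choose the seed and the abandoned element together, from the most expensive elements, by their removal losses.

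**Non-submodular Maximization:** Das and Kempe [10] obtained the factor $1-e^{-\gamma}$ under a cardinality constraint, using a weaker notion of approximate submodularity. Gong et al. [11] studied monotone functions with the element-wise parameter used here and gave greedy guarantees under several constraints, including a knapsack. We rely on the summary of that work in [12] and have not compared its proofs with ours. Removal losses appear in the two-sided weak submodularity of Thiery and Ward [13]. We claim no priority for the factor $1-e^{-\gamma}$. Our subject is its proof.

## 3 System Model and Problem Formulation

### 3.1 System Model

Let $U$ be a finite set of workers. In [1], locations and charges are reported by randomized response, with truth-telling probabilities $p_1,p_2>1/2$. If $f_\ell(S)$ workers of $S\subseteq U$ report location $\ell$, the estimated utility of $S$ is

$$F(S)=\sum_{\text{task locations }\ell}\min\Big\{\frac{f_\ell(S)-(1-p_1)|S|}{2p_1-1},\,1\Big\}.\tag{1}$$

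Each reported location carries a reported charge, either $c_{\min}$ or $c_{\max}$. A report of $c_{\min}$ contributes

$$\frac{p_2c_{\min}-(1-p_2)c_{\max}}{2p_2-1}\tag{2}$$

to the estimated total charge. A report of $c_{\max}$ contributes the same expression with the two values exchanged. The estimated charge is therefore additive, and we write it as $c(S)=\sum_{u\in S}c_u$.

Our proof does not use these formulas. It applies to any $F:2^U\to\mathbb R$ with $F(\emptyset)=0$ that satisfies Definition 1 below, and to any charges $c_u>0$. Positivity is implicit in [1]: WS divides by $c_u$, and Section 6 shows that its guarantee is false for negative charges.

We write $S+u$ for $S\cup\{u\}$ and $S-u$ for $S\setminus\{u\}$. For $u\notin S$, the *gain* of $u$ is $F_u(S)=F(S+u)-F(S)$, and its *density* is $F_u(S)/c_u$.

### 3.2 Problem Formulation

**Problem** [Budgeted worker selection]: Given a budget $B\ge0$,

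$$\text{maximize } F(S)\quad\text{subject to } S\subseteq U,\ c(S)\le B.$$

A set with $c(S)\le B$ is *feasible*, and $S^*$ denotes an optimal set. A worker $u\notin S$ *fits* $S$ if $S+u$ is feasible.

## 4 Worker Selection Strategy

Algorithm 1 restates WS [1, Algorithm 6]. Ties are broken arbitrarily. The successive values of $S$ for a fixed seed $O$ form the *run* from $O$.

**Algorithm 1** Worker Selection (WS)

```
Input: workers U, utility F, charges c, budget B
Output: a feasible worker set
1: I ← all feasible sets of at most three workers
2: for each O ∈ I with |O| = 3 do
3:     S ← O
4:     while some worker fits S and has positive density do
5:         add to S a densest worker among those that fit S
6:     record S
7: return a set of largest utility among I and the recorded sets
```

The pseudocode in [1] examines a densest remaining worker, stops if its density is not positive, and otherwise adds it or, if it does not fit, discards it. Since charges are positive, a discarded worker never fits again. Each of its runs is thus a run of Algorithm 1. We apply the budget test to the estimated charge of every candidate, as the problem in [1, Eq. 6] requires, and we keep the final set of each run, as line 12 of that pseudocode does.

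## 5 Performance Analysis

**Definition 1.** *Let $0<\gamma\le1$. The utility $F$ is $\gamma$-submodular if $F_u(X)/F_u(Y)\ge\gamma$ whenever $X\subseteq Y\subseteq U-u$ and $F_u(Y)\ne0$.*

The parameter in [1, Definition 5] is the minimum of these ratios, so the hypothesis of [1, Theorem 6] implies Definition 1.

Taking $X=\emptyset$ shows that every nonzero gain of $u$ has the sign of $F_u(\emptyset)$. Hence workers in $P=\{u:F_u(\emptyset)>0\}$ never have a negative gain, and the others never have a positive one. No run adds a worker outside $P$, and deleting such workers from $S^*$ keeps it feasible and optimal. We therefore take $S^*\subseteq P$. All sets below then lie in $P$, where

$$F_u(X)\ \ge\ \gamma F_u(Y)\ \ge\ 0\qquad(u\in P,\ X\subseteq Y\subseteq P-u).\tag{3}$$

If $|S^*|\le3$, line 1 finds $S^*$. Otherwise, take the four most expensive workers of $S^*$, breaking ties arbitrarily. Let $r$ be one of these four with the smallest removal loss $F(S^*)-F(S^*-r)$, and let $O$ consist of the other three. Put

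$$T=S^*-r,\qquad \lambda=F(S^*)-F(T)\ge0,\qquad D(S)=F(T)-F(S).$$

**Lemma 1.** *$F(O)\ge3\gamma\lambda$.*

*Proof.* Build $O$ from $\emptyset$ one worker at a time. Each $u\in O$ joins a subset of $S^*-u$, so by (3) it gains at least $\gamma F_u(S^*-u)\ge\gamma\lambda$. □

**Lemma 2.** *Some set $S$ in the run from $O$ satisfies $D(S)\le e^{-\gamma}D(O)$.*

*Proof.* By (3), $D(O)\ge0$. Suppose that $D(S)>e^{-\gamma}D(O)$ throughout the run. Then $D$ is positive on the run, so $O\neq T$ and $b=c(T)-c(O)>0$. We show that any set $S$ of the run with

$$D(S)\le e^{-\gamma\,(c(S)-c(O))/b}\,D(O)\tag{4}$$

has a successor that also satisfies (4). Since $O$ satisfies (4), the run would never end, a contradiction.

Comparing (4) with $D(S)>e^{-\gamma}D(O)$ gives $c(S)<c(T)$. A worker $u\in T\setminus S$ is not among the four chosen ones, so $c_u\le c_r$. It therefore fits $S$, because $c(S)+c_u<c(T)+c_r\le B$. Adding the workers of $T\setminus S$ to $S$ one at a time and using (3), we get

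$$\gamma D(S)\le\gamma\,[F(S\cup T)-F(S)]\le\sum_{u\in T\setminus S}F_u(S).$$

These workers have total charge at most $b$, so one of them has density at least $\gamma D(S)/b>0$. The run thus adds a worker $v$ of at least this density, and

$$D(S+v)\le(1-\gamma c_v/b)\,D(S)\le e^{-\gamma c_v/b}D(S).$$

Hence $S+v$ satisfies (4). □

**Theorem 1.** *Let $F$ be $\gamma$-submodular with $0<\gamma\le1$ and $F(\emptyset)=0$, and let all charges be positive. Then WS returns a feasible set of utility at least*

$$(1-e^{-\gamma})\,F(S^*)\ \ge\ \gamma(1-1/e)\,F(S^*).$$

*Proof.* We may assume $|S^*|\ge4$. Utility increases along a run, so the output is at least as good as the set $S$ of Lemma 2. By the two lemmas,

$$F(S^*)-F(S)=\lambda+D(S)\le\lambda+e^{-\gamma}\,[F(S^*)-(1+3\gamma)\lambda]\le e^{-\gamma}F(S^*),$$

where the last step uses $e^\gamma\le1+(e-1)\gamma\le1+3\gamma$ on $[0,1]$. Finally, $F(S^*)\ge F(\emptyset)=0$, and $1-e^{-\gamma}\ge\gamma(1-1/e)$ by concavity. □

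Restricting to $\gamma\in[0.477,1)$ gives Theorem 6 of [1].

**Remark 1 (Pairs suffice).** If WS enumerates pairs instead of triples, choose $r$ among the three most expensive optimal workers. Lemma 1 becomes $F(O)\ge2\gamma\lambda$, and Lemma 2 is unchanged. Since $e^\gamma\le1+2\gamma$ on $[0,1]$, Theorem 1 still holds.

**Remark 2 (What has been removed).** The proof in [1] orders $S^*$ by marginal gains, passes to a residual function, locates the first stop or rejection of an optimal worker, and imports a ratio inequality through [4]. None of these steps is needed here. That proof also subtracts the lost worker's gain in full, which causes the threshold $0.477$. Here, as in [5], the loss is multiplied by the approximation factor.

The proof in [5] treats monotone functions with $\gamma=1$. It also uses a residual instance and the first time an optimal element ceases to fit, and two of its three lemmas split according to whether that time exists. It then bounds the blocked element by comparing the best pair with two other pairs. Fixing $r$ and $O$ together removes that time and both case splits, and reduces the comparison to Lemma 1.

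## 6 Examples

Two examples mark the limits of Theorem 1. Neither is used in its proof.

**Negative Charges:** Take ten workers and ten tasks at distinct locations, and let worker $i$ report only the location of task $i$. With $p_1=0.95$ and $|S|=s$, the fraction in (1) equals $(20-s)/18$ at the $s$ reported locations and $-s/18$ at the others. Thus $F(S)=9/18$ for $s=1$, and $F(S)=10s/18$ for $s\ge2$. The successive gains are $9/18,\ 11/18,\ 10/18,\dots,10/18$, so $\gamma=9/11$.

Let $c_{\min}=1$, $c_{\max}=3$ and $p_2=2/3$, and let every worker report $c_{\min}$. By (2), every $c_u=-1$. All sets are feasible, but all densities are negative, so every run stops at its seed, both in Algorithm 1 and in the pseudocode of [1]. WS obtains $3/10$ of the optimum, whereas $\gamma(1-1/e)>1/2$. The assumption on charges is therefore needed even in the model of [1].

**Tightness:** The next construction is in the style of the tight examples for a cardinality constraint [14]. Its utility is not claimed to have the form (1). Fix $\gamma\in(0,1]$ and $m\ge6$. Let $U$ consist of disjoint sets $A$ and $Z$ of $m$ workers each, with unit charges and $B=m$. Let $h(0)=0$, and let the increments of $h$ be $\gamma/m$ for the first four steps and $1/m$ afterwards. Put $\eta=\gamma/(m-4)$ and

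$$F(S)=1-(1-\eta)^i\,(1-h(j)),\qquad i=|S\cap A|,\quad j=|S\cap Z|.$$

A worker of $A$ gains $\eta(1-\eta)^i(1-h(j))\ge0$, which never grows with $S$. A worker of $Z$ gains $(1-\eta)^i(h(j+1)-h(j))>0$, which grows by a factor of at most $1/\gamma$, and this factor is attained. So the least ratio in Definition 1 is exactly $\gamma$.

For $j\le3$ we have $\eta(1-h(j))\ge\eta(1-3/m)>\gamma/m$. Every run therefore adds only workers of $A$, and the output has utility at most $1-(1-\eta)^m(1-3/m)$. This tends to $1-e^{-\gamma}$ as $m\to\infty$, while the feasible set $Z$ has utility $h(m)\ge1-4/m$.

## 7 Conclusion

We proved the approximation theorem of [1] by choosing the seed and the abandoned worker together from the most expensive members of an optimal set. For positive charges and every $\gamma\in(0,1]$, the argument gives the ratio $1-e^{-\gamma}$, which is tight for WS over general $\gamma$-submodular utilities. As in [1], the guarantee concerns the estimated utility and charges, and $\gamma$-submodularity is a hypothesis on the obfuscated instance.
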